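# One Dense Cross-Section Suffices: Reconstruction and Volatility Kriging in the Heterogeneous Spatiotemporal GARCH Model with Matérn Innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the spatiotemporal GARCH($p,q$) model with location-dependent parameters and Gaussian Matérn innovations, with or without a nugget. We assume finite variance, positive first ARCH and GARCH coefficients, and parameter surfaces that are smoother than the innovations. We prove that the squared returns of a *single day*, observed on a dense set of sites in a cube, almost surely determine the ARCH($\infty$) coefficient surfaces, the Matérn smoothness and range, the nugget, and the square of the spatially correlated innovation field of *every earlier day*. No parameter has to be known, and the GARCH surfaces follow under the usual coprimality condition. For predicting volatility at an unobserved location, one dense cross-section is therefore exactly as informative as the entire infinite record. On compact identifiable parameter classes, the parameters and the optimal volatility forecast can be estimated uniformly consistently from one day as the sites become dense. The strong mixing coefficients of the observed vector series tend to their maximal value $1/4$ at every lag. No rate of convergence is claimed.

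## 1 Introduction

In a GARCH process (Engle, 1982; Bollerslev, 1986), today's volatility is built from all earlier shocks. One learns how it is built by following the series over a long period. Spatial and spatiotemporal versions of the model (e.g., Otto et al., 2018; Hølleland and Karlsen, 2020) add a second direction in which data can accumulate. This raises the question of how far observations in space can replace observations in time.

Aouri and Otto (2025), building on Aouri et al. (2025) and related to the autoregressive model of Subba Rao (2008), introduced a framework in which this question can be made precise. Every point of a continuous domain carries its own GARCH recursion, and the recursions are coupled only through a Matérn innovation field. Their aims are to estimate the parameter surfaces and to predict volatility at unobserved locations. Their theory keeps the number $m$ of sites fixed and lets the number $T$ of days grow, and they leave asymptotics with growing $m$ open. To our knowledge, all published consistency results for this model require $T\to\infty$.

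Three lines of work bear on what a fixed number of days can reveal.

1. *Fixed-domain asymptotics.* One realisation of a Gaussian field reveals its local behaviour through quadratic variations or local likelihoods (Istas and Lang, 1997; Anderes and Stein, 2011). The variance and range of a Gaussian Matérn field cannot be separated in dimension $d\le3$ (Zhang, 2004), although they can in higher dimensions (Anderes, 2010; Pillai, 2026).
2. *Processes that encode their past.* Examples are autoregressions with discrete noise (Andrews, 1984) and certain stochastic delay equations with a known diffusion coefficient, where each quadratic variation uncovers the preceding segment (Reiß et al., 2006; Hairer et al., 2011).
3. *Iterated brackets.* These were used to study filtrations of quadratic functionals of Brownian motion (Yor, 1979), and they appear in the observability theory of gradient systems (Cortés et al., 2005).

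We borrow the idea of iterating quadratic variations from the last two lines, but their arguments do not apply here. Infinitely many lags contribute to the roughness of a GARCH field at the same order, so a quadratic variation does not isolate any one of them. The lags also interact nonlinearly, with unknown coefficients.

In this paper, we show that space can nevertheless replace time completely. Under the assumptions of Section 2.1, one dense cross-section determines the dynamics, the covariance parameters, and the squared spatially correlated shocks of the whole past. This holds for all orders $p,q\ge1$, every Matérn smoothness and every dimension. It also holds in the presence of a nugget, which was substantial in the application of Aouri and Otto. The main ingredient is a deterministic rigidity theorem: the iterated brackets of the GARCH functional at a single point determine both the functional and, up to signs, the point.

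Section 2 presents the model, the reconstruction theorem, and its consequences for prediction, estimation and mixing. Section 3 concludes. The proofs are in the Appendix.

## 2 Heterogeneous Spatiotemporal GARCH Model

Let $\mathcal D=[0,1]^d$ with $d\ge1$. By rescaling, this covers any cube, however small. For $t\in\mathbb Z$, consider
$$
Z_t(s)=\sigma_t(s)\eta_t(s),\qquad
\sigma_t^2(s)=\omega(s)+\sum_{i=1}^q\alpha_i(s)Z_{t-i}^2(s)+\sum_{j=1}^p\beta_j(s)\sigma_{t-j}^2(s).\tag{1}
$$
Suppressing $s$, write $\alpha(\zeta)=\sum_i\alpha_i\zeta^i$ and $\beta(\zeta)=\sum_j\beta_j\zeta^j$. The ARCH($\infty$) coefficients are given by
$$
c=\frac{\omega}{1-\beta(1)},\qquad a(\zeta)=\sum_{k\ge1}a_k\zeta^k=\frac{\alpha(\zeta)}{1-\beta(\zeta)}.\tag{2}
$$
They determine $(\omega,\alpha,\beta)$ when $\alpha(\zeta)$ and $1-\beta(\zeta)$ are coprime. This is the usual identification condition, and under Assumption 2 below it is automatic if $p=1$ or $q=1$.

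For a sequence $x=(x_0,x_1,\dots)$, define
$$
h_k(x)=c\sum_{n\ge0}\ \sum_{k=k_0<k_1<\dots<k_n}\ \prod_{i=1}^n a_{k_i-k_{i-1}}x_{k_i}^2,
\qquad\text{so that}\qquad h_k=c+\sum_{l>k}a_{l-k}x_l^2h_l.\tag{3}
$$
We work with the stationary solution of (1). Its variance $\sigma_t^2(s)$ is $h_0$ evaluated at $x_k=\eta_{t-k}(s)$ (see Giraitis et al., 2000).

### 2.1 Model Assumptions

**Assumption 1.** We have $\eta_t(s)=\xi_t(s)+\tau e_t(s)$ with $0\le\tau<1$. The $\xi_t$ are independent, continuous, centred Gaussian fields with covariance $(1-\tau^2)M_\nu(\phi\|s-s'\|)$, where $\nu,\phi>0$ and $M_\nu$ is the Matérn correlation function of smoothness $\nu$. The $e_t(s)$ are independent standard normal variables, independent of the $\xi_t$.

The nugget variables $e_t(s)$ are needed at countably many sites only.

**Assumption 2.** We have $p,q\ge1$. At every $s\in\mathcal D$, all coefficients are nonnegative, $\omega,\alpha_1,\beta_1>0$, and $\alpha(1)+\beta(1)<1$.

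This holds in the interior of the usual parameter space. It gives $a(1)<1$ and a finite variance. No fourth moment of the returns is required.

**Assumption 3.** The surfaces $\omega,\alpha_i,\beta_j$ belong to the Hölder space $C^b(\mathcal D)$ for some non-integer $b>\nu$.

The twice differentiable surfaces of Aouri and Otto satisfy this for every $\nu<2$, including the exponential covariance.

**Assumption 4.** The sites $s_1,s_2,\dots$ are deterministic, distinct and dense in $\mathcal D$. The prediction site $s_0\in\mathcal D$ is not among them.

No regularity of the design is needed. We call $\mathbf Z_t=(Z_t^2(s_u))_{u\ge1}$ the *cross-section* of day $t$.

### 2.2 Reconstruction from One Cross-Section

**Theorem 1 (Reconstruction).** *Let the sites satisfy Assumption 4. There is a Borel map $\Psi$, depending only on the sites, such that in every model satisfying Assumptions 1–3, almost surely*
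$$
\Psi(\mathbf Z_0)=\Bigl(\nu,\ \phi,\ \tau,\ c(\cdot),\ (a_k(\cdot))_{k\ge1},\ (\xi_t^2(\cdot))_{t\le0}\Bigr).
$$

Here continuous functions are identified with their values at the points with dyadic rational coordinates, which we call dyadic points. We now introduce the objects used in the proof.

Local averaging of the cross-section produces the field $Y(s)=\mathbb E[Z_0^2(s)\mid\xi]$, where $\xi=(\xi_t)_t$. No index is repeated within a product in (3), so conditioning on $\xi$ replaces each $\eta^2$ by $\xi^2+\tau^2$. Multiply out and sum over the indices at which $\tau^2$ is chosen. The result is an expansion of the form (3) in $\xi$, with coefficients
$$
\bar a(\zeta)=\frac{a(\zeta)}{1-\tau^2a(\zeta)}=\frac{\alpha(\zeta)}{1-\beta(\zeta)-\tau^2\alpha(\zeta)},\qquad
\bar c=\frac{c}{1-\tau^2a(1)}.\tag{4}
$$
Note that $(1-\tau^2)\bar a(1)<1$.

Fix an integer $J\ge\nu+1$, and let $\Delta$ be the forward difference of order $J$ and step $\delta$ in the first coordinate. Set $\kappa=\lim_{\delta\to0}\delta^{-2\nu}\operatorname{Var}\Delta\xi_0(s)$. This unknown constant is positive and finite (see the proof of Lemma A.3). Define
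$$
F=(x_0^2+\chi)\,h_0(x).\tag{5}
$$
Each $a_k$ is a polynomial in $(\alpha,\beta)$ with nonnegative coefficients. Hence $F$ is a power series with nonnegative coefficients in $w=(\vartheta,x)$, where $\vartheta=(\chi,c,\alpha,\beta)$. By (4), we have $Y(s)=F(w(s))$ for
$$
\vartheta(s)=\bigl(\tau^2/\kappa,\ \kappa\bar c(s),\ \kappa\alpha(s),\ \beta(s)+\tau^2\alpha(s)\bigr),\qquad x_k(s)=\xi_{-k}(s)/\sqrt\kappa,\tag{6}
$$
where coefficient vectors are padded with zeros as needed.

With $\partial_k=\partial/\partial x_k$, define the bracket
$$
\Gamma(f,g)=\sum_{k\ge0}\partial_kf\,\partial_kg.
$$
A *word* is any expression built from $F$ by brackets, such as $F$, $\Gamma(F,F)$ or $\Gamma(F,\Gamma(F,F))$. Iterated quadratic covariations of $Y$ reveal the value of every word at $w(s)$.

Since $F$ is affine in each $x_k^2$, a gradient step on $F$ has the form
$$
\Phi_zx=x-\tfrac z2\nabla F(x),\qquad(\Phi_zx)_k=\bigl(1-zP_k(x)\bigr)x_k,\qquad P_k=\tfrac12\partial_k^2F.\tag{7}
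$$
It turns out that the words at $x$ determine the words at $\Phi_zx$ for every $z$. An observer can therefore run gradient descent from the hidden shock sequence and watch the objective, without seeing the iterates. The step $z=1/P_k(x)$ erases lag $k$. Whether a lag has been erased can be detected from the step sizes at which the descent becomes unstable. This separates the lags.

**Remark 1.** The nonlinear feedback is essential. If $\alpha\equiv0$, $\tau=0$ and the other parameters are constant, then $Z_0$ is a Gaussian Matérn field of unknown variance, and $\phi$ cannot be recovered for $d\le3$ (Zhang, 2004). In the linear model $Z_t=\rho Z_{t-1}+\xi_t$ with $0<|\rho|<1$, the whole field $Z_0$ leaves a fraction $\rho^2$ of the variance of $\xi_0(s)$ unexplained. In model (1), by contrast, one cross-section contains infinitely many independent replicates of $\xi_0^2$.

### 2.3 Prediction at Unobserved Locations

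The natural benchmark for volatility kriging is an oracle who knows all parameters and the full record $\mathcal H=\sigma(Z_t(s_u):t\le0,\ u\ge1)$. One cross-section matches this oracle.

**Theorem 2 (Oracle kriging).** *Under Assumptions 1–4, the conditional law of $(\sigma_t^2(s_0),Z_t^2(s_0))_{t\in\mathbb Z}$ given $\mathcal H$ equals its conditional law given $\mathbf Z_0$. It is a function of $\Psi(\mathbf Z_0)$ that is the same for all models. For $t\le1$, the predictors $v_t=\mathbb E[\sigma_t^2(s_0)\mid\mathcal H]$ satisfy*
$$
v_t=\omega(s_0)+\sum_{i=1}^q\alpha_i(s_0)\bigl(\xi_{t-i}^2(s_0)+\tau^2\bigr)v_{t-i}+\sum_{j=1}^p\beta_j(s_0)v_{t-j}.\tag{8}
$$
*If $\tau=0$, then $v_t=\sigma_t^2(s_0)$ for all $t\le1$.*

Without a nugget, today's cross-section thus gives tomorrow's volatility and all past volatilities at $s_0$ without error.

### 2.4 Estimation of the Parameter Surfaces

We now turn to finitely many sites. Fix the orders, a non-integer $b>0$ and $L<\infty$. Let $\Omega$ be a compact set of vectors $(\omega,\alpha,\beta)$ that satisfy Assumption 2 and the coprimality condition. Let $\mathcal K$ be the class of models in which

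- the surface $\Theta=(\omega,\alpha,\beta)$ takes values in $\Omega$ and has $C^b$ norm at most $L$, and
- $\theta=(\nu,\phi,\tau)$ lies in a fixed compact subset of $(0,b)\times(0,\infty)\times[0,1)$.

**Theorem 3 (Uniform consistency with $T=1$).** *Under Assumptions 1 and 4, there are estimators $\hat\Theta_m$, $\hat\theta_m$ and $\hat v_m$, based only on $Z_0^2(s_1),\dots,Z_0^2(s_m)$, such that*
$$
\sup_{\mathcal K}\ \mathbb E\Bigl[\ \sup_{s\in\mathcal D}\|\hat\Theta_m(s)-\Theta(s)\|+\|\hat\theta_m-\theta\|+|\hat v_m-v_1|\ \Bigr]\longrightarrow0\qquad(m\to\infty).
$$

**Remark 2.** If $m$ is fixed, a surface can be altered near $s_0$ without changing the law of the data. No length of observation then identifies $\Theta(s_0)$ under Assumptions 1–3. Consistency at unobserved locations therefore requires $m\to\infty$, and by Theorem 3 it requires no growth of $T$.

### 2.5 Dependence over Time

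Let $\operatorname{mix}_m(n)$ be the strong mixing coefficient at lag $n$ of the series $(Z_t(s_1),\dots,Z_t(s_m))_t$. That is, it is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by times $t\le0$ and $B$ determined by times $t\ge n$. It never exceeds $1/4$.

**Corollary 1.** *Under Assumptions 1–4, $\lim_{m\to\infty}\operatorname{mix}_m(n)=1/4$ for every $n\ge1$.*

Han and Wu (2019) showed that $\beta$-mixing coefficients can degenerate as the dimension grows. Here even strong mixing does, however small $\alpha(1)+\beta(1)$ is. Limit theory that assumes a mixing rate uniform in $m$ for the full vector of returns cannot apply to this model.

## 3 Conclusion

Under Assumptions 1–4, a spatiotemporal GARCH field retains the magnitudes of all its past common shocks in the fine spatial structure of a single day. That day identifies the dynamics and the innovation covariance, and it attains the oracle forecast at unobserved locations.

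These results describe the information in the data. They do not provide a practical algorithm: the reconstruction uses quadratic variations of unbounded depth, and the estimators in Theorem 3 come from an existence argument. We expect convergence for $T=1$ to be slow, and its rate is open. The proof also does not cover infinitely smooth innovation fields or surfaces that are rougher than the innovations.

## A Appendix

Section A.1 derives the main results from the deterministic statements of Section A.2 and the sample path statements of Section A.3. Those two sections do not depend on Section A.1.

### A.1 Proofs of the Main Results

**Proof of Theorem 1.** Each operation below is Borel and does not involve the parameters. Limits are given a default value where they fail to exist.

**Step 1: recovering $Y$.** Choose $\epsilon\in(0,1]$ with $\sup_s a(1)\,\|\eta_0^2(s)\|_{L^{1+\epsilon}}<1$. Minkowski's inequality applied to (3) bounds $Z_0^2(s)$ in $L^{1+\epsilon}$, uniformly in $s$.

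For a dyadic point $s$, fix distinct sites $s_{u_n}\to s$. Given $\xi$, the variables $D_n=Z_0^2(s_{u_n})-Y(s_{u_n})$ are independent and centred. They are therefore martingale differences with $\sum_n n^{-1-\epsilon}\mathbb E|D_n|^{1+\epsilon}<\infty$, which implies that their averages tend to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). By Lemma A.2, $Y$ is continuous. Hence $N^{-1}\sum_{n\le N}Z_0^2(s_{u_n})\to Y(s)$.

**Step 2: recovering $\nu$ and the words.** Consider the countably many segments through dyadic points parallel to the first axis. On one of them, put $V_{J,\delta}=\delta\sum_i(\Delta Y(i\delta))^2$ for $\delta=2^{-n}$. For every $J\ge\nu+1$, Lemma A.3 shows that $\delta^{-2\nu}V_{J,\delta}$ has a finite limit. The limit is positive because $\Gamma(F,F)\ge4x_0^2h_0^2$. Hence
$$
\nu=\lim_{J\to\infty}\liminf_{\delta\to0}\frac{\log V_{J,\delta}}{2\log\delta}.
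$$
Now fix $J=\lceil\nu\rceil+1$. Suppose two words $f,g$ are known at $w(s)$ for all dyadic $s$. Lemma A.3 gives the integrals of the continuous function $\Gamma(f,g)(w(\cdot))$ over dyadic intervals, and hence its values. By induction, every word is known at $w(s)$ for all dyadic $s$.

**Step 3: reducing to $\chi>0$.** Almost surely, $x_k(s)\ne0$ for all $k$ and all dyadic $s$. By Lemma A.1, we know the function
$$
z\longmapsto F(\Phi_zx)=\bigl(x_0^2(1-zh_0(x))^2+\chi\bigr)\,h_0(\Phi_zx),\qquad x=x(s).
$$
The last factor is positive for real $z$. If $\chi>0$, there is no real zero. If $\chi=0$, the only real zero is $1/h_0(x)$. We can thus decide whether $\tau=0$.

If $\tau=0$, we know $h_0(w(s))$ at every dyadic point. We then replace $Y$ by $Y+h_0(w(\cdot))$, which is (5) with $\chi=1$, and compute the words again.

**Step 4: inversion.** Over all orders, the points satisfying the hypotheses of Theorem A.1 form a standard Borel space. By that theorem, the Borel function $(\chi,c,(a_k),(x_k^2))$ is constant on the fibres of the Borel map that lists the values of all words. It is therefore a Borel function of that list. Indeed, a Borel union of fibres and its complement have disjoint analytic images, and disjoint analytic sets are separated by a Borel set (Kechris, 1995, Theorem 14.7).

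By Lemma A.2 and Step 3, Theorem A.1 applies at every dyadic $s$. In view of (6), we obtain $\tau^2/\kappa$, $\kappa\bar c(s)$, all $\kappa\bar a_k(s)$ and all $x_k^2(s)$.

**Step 5: scale and range.** By the strong law of large numbers,
$$
\frac{\tau^2}{\kappa}+\lim_{N\to\infty}\frac1N\sum_{k<N}x_k^2(s)=\frac1\kappa .
$$
This gives $\kappa$, and with it $\tau$, $\bar c$, $\bar a$ and all $\xi_{-k}^2$. Inverting (4) gives $a=\bar a/(1+\tau^2\bar a)$ and $c=\bar c\,(1-\tau^2a(1))$. Finally, for dyadic $s\ne s'$,
$$
\frac1N\sum_{k<N}\xi_{-k}^2(s)\xi_{-k}^2(s')\longrightarrow(1-\tau^2)^2\bigl(1+2M_\nu(\phi\|s-s'\|)^2\bigr).
$$
Since $M_\nu$ is positive and strictly decreasing, this gives $\phi$. ∎

**Proof of Theorem 2.** Let $\mathcal G=\sigma(\xi_t,e_t(s_u):t\le0,\ u\ge1)$, so that $\sigma(\mathbf Z_0)\subset\mathcal H\subset\mathcal G$. Given $\mathcal G$, the variables $\eta_t^2(s_0)$ are independent. With $N$ standard normal, they are distributed as $(|\xi_t(s_0)|+\tau N)^2$ for $t\le0$ and as $N^2$ for $t\ge1$.

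By (3), the conditional law of $(\sigma_t^2(s_0),Z_t^2(s_0))_t$ given $\mathcal G$ is thus a fixed function of $\Psi(\mathbf Z_0)$. By the tower property, it is also the conditional law given $\mathcal H$ and given $\mathbf Z_0$. Taking conditional expectations in (1) gives (8). If $\tau=0$, then $\sigma_t^2(s_0)$ is $\mathcal G$-measurable for $t\le1$. ∎

**Proof of Theorem 3.** The class $\mathcal K$ is compact under uniform convergence of $\Theta$ and convergence of $\theta$. Let $V$ be $v_1$, a coordinate of $\theta$, or a coordinate of $\Theta(s)$ for a fixed $s$. By Theorems 1 and 2 and coprimality, $V=\psi(\mathbf Z_0)$ almost surely, with one Borel function $\psi$ for all of $\mathcal K$. Moreover, $\sup_{\mathcal K}\mathbb E|V|<\infty$.

Let $\mathcal C$ be the space of bounded continuous functions of finitely many coordinates of $\mathbf Z_0$. For $g\in\mathcal C$ and a model $M\in\mathcal K$, put $R(g,M)=\mathbb E_M|g-V|$.

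The risk $R(g,M)$ is continuous in $M$. To see this, generate $\xi_t$ at the finitely many relevant sites by applying the square root of its covariance matrix to fixed standard normal vectors. Each term in the expansions of $Z_0^2(s_u)$ and $v_1$ is then $L^1$-continuous in $M$. The terms are nonnegative and their expectations sum to the continuous function $c/(1-a(1))$. By Dini's theorem, the series converge in $L^1$ uniformly on $\mathcal K$.

For a probability measure $\Lambda$ on $\mathcal K$, the quantity $\int R(g,M)\,d\Lambda(M)$ is convex in $g$. It is affine and continuous in $\Lambda$, which ranges over a weakly compact convex set. Under these conditions, the minimax theorem (Fan, 1953) gives
$$
\inf_{g\in\mathcal C}\max_{M\in\mathcal K}R(g,M)=\max_\Lambda\inf_{g\in\mathcal C}\int R(g,M)\,d\Lambda(M).
$$
The integral is the $L^1$ distance between $g$ and $\psi$ under the mixture law of $\mathbf Z_0$. Since $\mathcal C$ is dense in that $L^1$ space, the right side is zero.

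Each target can thus be estimated with arbitrarily small maximal risk from finitely many sites. The surfaces in $\mathcal K$ are equicontinuous, so estimation on a fine finite grid gives the same conclusion for $\Theta$ in the supremum norm. The minimax risk for the loss in the theorem is nonincreasing in $m$, and therefore tends to zero. ∎

**Proof of Corollary 1.** Let $A$ be the event that $\xi_0^2(s_1)$ lies below its median. By Theorem 1 and stationarity, $A$ belongs, up to null sets, to both $\sigma(\mathbf Z_0)$ and $\sigma(\mathbf Z_n)$. It can therefore be approximated by events $A_m$ and $B_m$ that depend on the first $m$ sites on days $0$ and $n$, respectively. Then $\mathbb P(A_m\cap B_m)-\mathbb P(A_m)\mathbb P(B_m)\to\frac12-\frac14$. ∎

### A.2 Rigidity of the GARCH Functional

The *lag* of a monomial in $w=(\vartheta,x)$ is the largest $k$ for which $x_k$ occurs in it, or zero if none occurs. For a power series $f=\sum_\mu f_\mu w^\mu$, a real point $w$, $\epsilon>0$ and $r>1$, put
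$$
\|f\|_{w,\epsilon,r}=\sum_\mu|f_\mu|\,r^{\operatorname{lag}(\mu)}(|w|+\epsilon)^\mu,
$$
where $|w|+\epsilon$ is taken coordinatewise. This norm is submultiplicative, and polynomials are dense among the series of finite norm.

For $0<\epsilon'<\epsilon$ and $1<r'<r$, we have
$$
\|\partial_kf\|_{w,\epsilon',r'}\le(\epsilon-\epsilon')^{-1}(r'/r)^k\,\|f\|_{w,\epsilon,r}.\tag{9}
$$
This holds because $ny^{n-1}\le(y+\rho)^n/\rho$ for $y,\rho>0$, and because monomials containing $x_k$ have lag at least $k$. Hence $\Gamma$ is a continuous bilinear map from the $(\epsilon,r)$ norm to the $(\epsilon',r')$ norm.

Call a real point $w$ with $\vartheta\ge0$ *admissible* if $\|h_0\|_{w,\epsilon,r}<\infty$ for some $\epsilon>0$ and $r>1$. At such a point, every word has finite norm for smaller $\epsilon$ and $r$. By (9), both $\partial_kF(w)$ and $P_k(w)$ tend to zero as $k\to\infty$.

If $(\vartheta,x)$ is admissible and $y_k\to0$, then $(\vartheta,|x|+|y|)$ is admissible. Indeed, $|x_k|+|y_k|+\epsilon/2\le|x_k|+\epsilon$ for all but finitely many $k$, and $h_0$ has degree at most two in each $x_k$. In particular, $\Phi_z$ preserves admissibility for real $z$. From now on we usually suppress $\vartheta$.

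**Lemma A.1.** *For every word $U$ there are finite linear combinations $Q_0,Q_1,\dots$ of words, with universal coefficients, such that at every admissible point*
$$
U(\Phi_zx)=\sum_{n\ge0}Q_n(x)z^n\qquad\text{for all }z\in\mathbb C.
$$

*Proof.* We use the classical fact that the characteristics of the free Hamilton–Jacobi equation are straight lines. First replace $F$ by an arbitrary polynomial $f$. Define the formal series $S=\sum_nS_nz^n$ by
$$
S_0=-f/2,\qquad\partial_zS=-\tfrac12\Gamma(S,S).
$$
Each $S_n$ is a linear combination of words in $f$. Put $\mathcal L=\partial_z+\Gamma(S,\cdot)$ and $Q_n=(\mathcal L^nU)|_{z=0}/n!$. These are again linear combinations of words.

Let $X(z)$ be the formal solution of $X'=\nabla S(z,X)$ with $X(0)=x$. Then
$$
X''=\nabla\bigl(\partial_zS+\tfrac12|\nabla S|^2\bigr)(z,X)=0,
$$
so $X(z)=x-\frac z2\nabla f(x)$. Differentiation along $X$ acts as $\mathcal L$. Therefore
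$$
n!\,Q_n=(-\tfrac12)^n\sum_{k_1,\dots,k_n}(\partial_{k_1}\cdots\partial_{k_n}U)\ \partial_{k_1}f\cdots\partial_{k_n}f.
$$
By (9), the values of both sides at $w$ are continuous in $f$ for the norm $\|\cdot\|_{w,\epsilon,r}$. The identity thus extends to $f=F$.

Finally, $|x|+R|\nabla F(x)|$ is admissible for every $R>0$. The series for $U(\Phi_zx)$ therefore converges absolutely and may be rearranged in powers of $z$. By the identity above, its coefficients are the $Q_n(x)$. ∎

**Theorem A.1 (Rigidity).** *Let $(\vartheta,x)$ and $(\vartheta',x')$ be admissible points, possibly with different orders. Suppose that both satisfy $\chi,c,\alpha_1,\beta_1>0$, $\beta(1)<1$, and $x_k\ne0$ for all $k$. If every word has the same value at both points, then $\chi=\chi'$, $c=c'$, and $a_k=a_k'$ and $x_k^2=x_k'^2$ for all $k$.*

*Proof.* We have $a_k\ge\alpha_1\beta_1^{k-1}>0$. The polynomial $1-\beta(\zeta)$ has a simple root $\zeta_0>1$. Since $\beta_1>0$, it has no other root with $|\zeta|\le\zeta_0$. As $\alpha(\zeta_0)>0$, it follows that $a_k\sim C\zeta_0^{-k}$ with $C>0$. Thus $(a_k)$ is eventually strictly decreasing.

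Put $\lambda_k=P_k(0)$, so that
$$
\lambda_0=c,\qquad\lambda_k=\chi ca_k\quad(k\ge1).
$$
The functions $F$ and $P_k$ are nondecreasing in each $x_j^2$. In particular, $P_k\ge\lambda_k>0$ and $F(x)\ge\lambda_kx_k^2$. Primes denote the corresponding objects for $\vartheta'$.

Keep $\vartheta$ and $\vartheta'$ fixed. Call a pair of admissible sequences *matched* if both have infinite support and all words agree. A *programme* $\mathbf z\in\mathbb R^n$ is a finite list of steps (7), applied to both members of the pair, each with its own $F$.

A step $z$ removes $k$ from the support of $x$ exactly when $z=1/P_k(x)$, and a removed index never returns. Since $P_k(x)\to0$, each step removes only finitely many indices. By Lemma A.1, programmes therefore take matched pairs to matched pairs.

Call a programme *safe* if it removes no index on either side. Each stage excludes only countably many step sizes, so safe programmes are dense in $\mathbb R^n$.

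The function $\mathbf z\mapsto P_k(\Phi_{\mathbf z}x)$ is entire. Indeed, for complex $|z_i|\le R$, all iterates are dominated by the admissible point $\Phi_{-R}^n|x|$, so all the series involved converge uniformly.

**Step 1: three operations.** The following statements hold on both sides of any matched pair.

(a) *A safe programme can make $F-\chi c$ and $\sup_k(P_k-\lambda_k)$ arbitrarily small, on both sides at once.*

Let $B$ bound all $P_k(x)$ and $P_k'(x')$, and take safe steps in $[1/(2B),1/B]$. By induction and monotonicity, every step multiplies $x_k$ by a factor in $[0,1-\lambda_k/(2B)]$. Dominated convergence gives $F\to\chi c$ and $P_k\to\lambda_k$. The latter convergence is uniform in $k$, since $P_k$ never exceeds its initial value and the initial values tend to zero.

(b) *Given $K$, the following holds for all large $N$. If $y$ is admissible, has infinite support, and $y_0=\dots=y_N=0$, then $P_k(y)/\lambda_k$ is strictly increasing on $0\le k\le K$.*

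For $k\le N$, equations (3) and (5) give
$$
\frac{P_k(y)}{\lambda_k}=\frac{h_k(y)}c=1+\frac1c\sum_{l>N}a_{l-k}\,y_l^2\,h_l(y).
$$
Choose $N$ so that $(a_j)_{j>N-K}$ is strictly decreasing. Every nonzero term of the sum is then strictly increasing in $k\le K$.

(c) *Given $K$, a safe programme can make $P_0,\dots,P_K$ pairwise distinct.*

Fix $j<k\le K$. If $\lambda_j\ne\lambda_k$, then (a) gives a programme after which $P_j\ne P_k$. If $\lambda_j=\lambda_k$, then by (b) a programme that removes $0,\dots,N$ does so. Pad these programmes with zero steps to a common length. Each difference $P_j-P_k$ is then a nonzero entire function of $\mathbf z$, and so is the product of the differences. By density, the product is nonzero at some safe programme.

**Step 2: counting.** For $\lambda>0$, let $n_\lambda(x)=\#\{k:x_k\ne0,\ \lambda_k\ge\lambda\}$, which is finite. We claim that
$$
n_\lambda(x)=n'_\lambda(x')\qquad\text{for every matched pair.}\tag{10}
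$$
Suppose not. By symmetry, we may take a matched pair with $n_\lambda(x)<n'_\lambda(x')$, and we choose one with $n_\lambda(x)$ minimal.

Suppose first that $n_\lambda(x)>0$. Use (c) to make the values $P_k'$ with $\lambda_k'\ge\lambda$ distinct. Then take a step that removes an index counted by $n_\lambda$. This step removes at most one index counted by $n'_\lambda$, which contradicts minimality.

Hence $n_\lambda(x)=0$. Since $\lambda_k\to0$, operation (a) lets us assume that $P_k(x)\le\rho$ on the support of $x$, for some $\rho<\lambda$. Now repeat the step $z=2/\rho$.

On the unprimed side, all factors on the support lie in $[-1,1]$ by induction, so $F$ stays bounded. On the primed side, some nonzero coordinate has $P_k'\ge\lambda_k'\ge\lambda$ throughout. Its modulus is multiplied by at least $2\lambda/\rho-1>1$ at every step, so $F'\to\infty$. But $F=F'$ after every step. This contradiction proves (10).

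**Step 3: the coefficients.** Let $(x,x')$ be any matched pair with full supports. For $z\ne0$,
$$
n_\lambda(x)-n_\lambda(\Phi_zx)=\#\{k:\lambda_k\ge\lambda,\ P_k(x)=1/z\}.
$$
By (10), the multisets $\{(\lambda_k,P_k(x))\}_k$ and $\{(\lambda_k',P_k'(x'))\}_k$ coincide.

For small $\lambda$, the sets $\{k:\lambda_k\ge\lambda\}$ and $\{k:\lambda_k'\ge\lambda\}$ are initial segments. By (10), they are the same segment $\{0,\dots,K\}$, and $K\to\infty$ as $\lambda\to0$. Take $N$ as in (b) for both sides. For a permutation $\pi$ of $\{0,\dots,K\}$ and $\mathbf z\in\mathbb R^{2N+2}$, put
$$
G_\pi(\mathbf z)=\sum_{k\le K}\Bigl[(\lambda_k-\lambda'_{\pi(k)})^2+\bigl(P_k(\Phi_{\mathbf z}x)-P'_{\pi(k)}(\Phi'_{\mathbf z}x')\bigr)^2\Bigr].
$$
Safe programmes preserve full supports, so the entire function $\prod_\pi G_\pi$ vanishes at every safe $\mathbf z$. Hence one factor $G_\pi$ vanishes identically.

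Evaluate this factor at a programme that removes $0,\dots,N$ on both sides. There, $P_k/\lambda_k=P'_{\pi(k)}/\lambda'_{\pi(k)}$ for all $k\le K$, and (b) forces $\pi$ to be the identity. Evaluating at $\mathbf z=0$ and letting $K\to\infty$, we obtain
$$
\lambda_k=\lambda_k',\qquad P_k(x)=P_k'(x')\qquad(k\ge0).\tag{11}
$$
Operation (a) gives $\chi c=\chi'c'$. Together with (11), this yields $c=c'$, $\chi=\chi'$ and $a_k=a_k'$.

The identities (11) also hold after any safe programme, and by continuity after any programme. Thus every programme multiplies $x_k$ and $x_k'$ by the same factor.

**Step 4: the coordinates.** Fix $k$, and start from the pair in the theorem. Using (c) before each removal, remove the finitely many $j\ne k$ with $\lambda_j\ge\lambda_k$ while keeping $k$. Then use (a) to reach a pair $(y,y')$ with $P_j(y)\le\rho<\lambda_k$ for all $j\ne k$ in the support of $y$. By Step 3, the two supports coincide and $y_k'/y_k=x_k'/x_k$.

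Now repeatedly take the step $2/P_k$, with $P_k$ evaluated at the current point. Coordinate $k$ only changes sign. By induction and monotonicity, every other coordinate $j$ in the support is multiplied by a factor in
$$
\bigl[\,1-2\rho/\lambda_k,\ 1-2\lambda_j/P_k(y)\,\bigr]\subset(-1,1).
$$
On both sides, these coordinates decrease to zero in modulus. Dominated convergence in the identity $F=F'$ gives $\chi c+\lambda_ky_k^2=\chi c+\lambda_ky_k'^2$. Since $y_k\ne0$, we conclude that $x_k^2=x_k'^2$. ∎

### A.3 Brackets as Quadratic Covariations

Let Assumptions 1–3 hold and let $w(s)$ be given by (6). Its entry $\chi$ may be replaced by any nonnegative constant. Below, $C$ denotes an almost surely finite random constant.

Fix a non-integer $\gamma\in(0,\nu)$ with $\gamma+\gamma_1>\nu$, where $\gamma_1=\min(\gamma,1)$. A Matérn field has paths in $C^\gamma(\mathcal D)$, and its Hölder norm has finite mean. By the Borel–Cantelli lemma,
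$$
\|x_k\|_{C^\gamma}\le C(k+1)\qquad(k\ge0).\tag{12}
$$
For a series $f$, let $f^{[k]}$ be the sum of its monomials of lag at most $k$.

**Lemma A.2.** *There are $\epsilon>0$ and $r>1$ such that $\sup_s\|h_0\|_{w(s),\epsilon,r}<\infty$ almost surely. Consequently, for each word $f$ there are $\epsilon'>0$ and $\varrho<1$ such that, uniformly in $s,j,k$:*

*(i) $f^{[k]}$ is holomorphic and bounded by $C$ on the polydisc of radius $\epsilon'$ about $w(s)$;*

*(ii) at $w(s)$, we have $|f-f^{[k]}|+|\partial_jf-\partial_jf^{[k]}|\le C\varrho^k$ and $|\partial_jf^{[k]}|\le C\varrho^j$.*

*In particular, $f(w(\cdot))$ and $\partial_jf(w(\cdot))$ are continuous.*

*Proof.* Let $H_k$ be the part of $h_0$ of lag exactly $k$. It is a polynomial with nonnegative coefficients. Let $a_{\epsilon,s}$ be the generating function in (2) formed from the entries of $\vartheta(s)+2\epsilon$, and put $\mu_\epsilon=\mathbb E(|x_0(s)|+2\epsilon)^2$. By independence of the $x_k$, for $r_1\ge1$,
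$$
\sum_kr_1^k\,\mathbb EH_k(|w(s)|+2\epsilon)=(\kappa\bar c(s)+2\epsilon)\sum_{n\ge0}\bigl(\mu_\epsilon\,a_{\epsilon,s}(r_1)\bigr)^n.\tag{13}
$$
At $\epsilon=0$ and $r_1=1$, the ratio of this geometric series is $(1-\tau^2)\bar a(1)<1$, and the denominator in (4) is positive. By continuity and compactness, (13) is bounded uniformly in $s$ for some $\epsilon>0$ and $r_1>1$.

Let $\mathcal N_k$ be a grid in $\mathcal D$ of mesh $(k+1)^{-2/\gamma_1}$. Its size is polynomial in $k$. For $1<r<r_1$, the variable
$$
\sum_kr^k\max_{s\in\mathcal N_k}H_k(|w(s)|+2\epsilon)
$$
therefore has finite mean. By (12), for all large $k$, every $s$ has a point of $\mathcal N_k$ at which $\vartheta,x_0,\dots,x_k$ differ from their values at $s$ by at most $\epsilon$. For these $k$, the maximum above bounds $\sup_sH_k(|w(s)|+\epsilon)$. The finitely many remaining terms are bounded by continuity. This proves the first claim.

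By (9), every word has uniformly bounded norm for smaller $\epsilon$ and $r$, which gives (i). Part (ii) follows from (9) and the bound $\|f-f^{[k]}\|_{w,\epsilon,r'}\le(r'/r)^k\|f\|_{w,\epsilon,r}$. ∎

**Lemma A.3.** *Fix a segment across $\mathcal D$ parallel to the first axis, parametrised by $\ell\in[0,1]$. Almost surely, for all words $f,g$ and all dyadic intervals $I$,*
$$
\delta^{1-2\nu}\sum_{i\delta\in I}\Delta(f\circ w)(i\delta)\,\Delta(g\circ w)(i\delta)\longrightarrow\int_I\Gamma(f,g)(w(\ell))\,d\ell
$$
*as $\delta=2^{-n}\to0$. The sums are restricted to $(i+J)\delta\le1$.*

*Proof.* **Step 1: Gaussian increments.** Along a line, $\xi_0$ has spectral density $A(\phi^2+y^2)^{-\nu-1/2}$ for some $A>0$. Rescaling the frequency $y$ gives
$$
\kappa=A\int_{\mathbb R}|2\sin(y/2)|^{2J}|y|^{-2\nu-1}\,dy\in(0,\infty).
$$
Put $N_{k,i}=\delta^{-\nu}\Delta x_k(i\delta)$. For each $k$, this is a stationary Gaussian sequence in $i$ whose variance tends to one. Its spectral density on $[-\pi,\pi]$ is
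$$
\frac A\kappa\,|2\sin(y/2)|^{2J}\sum_{l\in\mathbb Z}\bigl(\delta^2\phi^2+(y+2\pi l)^2\bigr)^{-\nu-1/2}.
$$
This is bounded uniformly in $\delta$, because $2J\ge2\nu+1$. By Parseval's identity, the squared autocovariances have a uniformly bounded sum.

It follows that $B_{jk}^\delta(I)=\delta\sum_{i\delta\in I}N_{j,i}N_{k,i}$ has variance $O(\delta)$. By the Borel–Cantelli lemma, almost surely
$$
B_{jk}^\delta(I)\longrightarrow|I|\,\mathbf 1_{\{j=k\}}\qquad\text{for all }j,k,I.\tag{14}
$$
The standard deviations are summable over dyadic $\delta$, so the identically distributed variables $B_k^*=\sup_\delta B_{kk}^\delta([0,1])$ have finite mean. Hence $\sum_k\varrho^k(B_k^*)^{1/2}<\infty$ almost surely, for every $\varrho<1$.

**Step 2: linearisation.** Put $k=\lceil(\log\delta)^2\rceil$. By Lemma A.2(ii), replacing $f$ by $f^{[k]}$ causes an error smaller than any power of $\delta$.

Retain only the coordinates $\vartheta,x_0,\dots,x_k$. On $[\ell,\ell+J\delta]$, let $w^\circ$ be their Taylor polynomial of degree $\lfloor\gamma\rfloor$ at $\ell$. By (12),
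$$
\|w-w^\circ\|_\infty\le Ck\delta^\gamma,\qquad\|w^\circ-w(\ell)\|_\infty\le Ck\delta^{\gamma_1}.
$$
Regard the derivatives of $f^{[k]}$ of order at most $J$ as multilinear forms for the supremum norm. By Lemma A.2(i) and Cauchy's estimates, they are bounded on the polydisc of radius $\epsilon'/2$, uniformly in $k$ and $\ell$. For small $\delta$, therefore,
$$
f^{[k]}(w)=f^{[k]}(w^\circ)+Df^{[k]}(w(\ell))\,(w-w^\circ)+O(k^2\delta^{\gamma+\gamma_1}).
$$
Apply $\Delta$ at $\ell$. We have $\Delta w^\circ=0$ and $\Delta(f^{[k]}\circ w^\circ)=O(k^J\delta^J)$. By Assumption 3, $\Delta\vartheta=O(\delta^{\min(b,J)})$. All the error terms are $o(\delta^\nu)$. Thus, uniformly in $i$,
$$
\delta^{-\nu}\Delta(f\circ w)(i\delta)=\sum_{j\le k}\partial_jf^{[k]}(w(i\delta))\,N_{j,i}+o(1).\tag{15}
$$
The same expansion holds for $g$.

**Step 3: passage to the limit.** In the norm $(\delta\sum_i|\cdot|^2)^{1/2}$, the terms of (15) with $j>j_0$ contribute at most $C\sum_{j>j_0}\varrho^j(B_j^*)^{1/2}$. This is small for large $j_0$, uniformly in $\delta$.

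For $j\le j_0$, the coefficient functions converge uniformly to the continuous functions $\partial_jf(w(\cdot))$. Approximate these uniformly by dyadic step functions, and do the same for $g$. For step functions, (14) gives the limit of the inner product. The Cauchy–Schwarz inequality controls the approximation errors. Refining the step functions and letting $j_0\to\infty$ gives the limit $\sum_j\int_I(\partial_jf\,\partial_jg)(w(\ell))\,d\ell$, as claimed. ∎
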